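\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\gs}{\gamma_\star}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assmp}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Sequential Monte Carlo optimization over unbounded horizons:\\
a phase transition for jittering and time-uniform rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

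\begin{abstract}
We analyze the parallel sequential Monte Carlo optimizer of Akyildiz, Crisan and M\'iguez when the number $T$ of mini-batches is arbitrarily large compared with the number $N$ of particles. For smooth, independent, possibly nonconvex costs, its behaviour is governed by the dimension $d$ and a noise exponent $\gs$. If $d\ge3$ and $d\gs>2$, jittering with a small probability $\eps$ perturbs the target distribution by $O(\eps)$, uniformly in $T$. If $d\le2$ or $d\gs<2$, every $\eps>0$ eventually produces the maximal error in total variation, and we find the exact exponent of the time at which this happens. For the particle algorithm we prove bounds that do not depend on $T$. With the standard tuning, the optimization error is $N^{-2\gs/(2-d\gs)+o(1)}$ when $d\gs<2/3$, and otherwise its exponent lies between $1/d$ and $(1+3\gs)/d$. Finally, if $\gs>0$, tempered potentials and a multiscale jittering kernel give an exponent arbitrarily close to $1$ in every dimension.
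\end{abstract}

\section{Introduction}

Estimation from a large data set often reduces to the problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\ \sum_{t=1}^T f_t(\theta),
\end{equation}
where $\Theta\subset\bR^d$ is compact and $f_t$ is the cost of the $t$-th mini-batch. For nonconvex costs that can only be evaluated pointwise, \citet{ACM} proposed the parallel sequential Monte Carlo optimizer (PSMCO). Each of its samplers reads the data once. At every step it \emph{jitters}, that is, moves at random, a fraction $\eps$ of its $N$ particles, weights the particles by $e^{-f_t}$ and resamples them.

For fixed $T$, \citet{ACM} bound the error by a power of $N$ with exponent close to $1/(2(d+1))$. The constant in their proof at least doubles with each mini-batch. The bound therefore says nothing when $T\gg N$, which is how the method is used. In that regime, \citet{GD} observed numerically that the accuracy stops improving after a finite time. This raises three questions. How much data can be absorbed? What accuracy is reached? Can the kernel be designed so that the rate does not deteriorate with $d$?

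The same difficulty arises whenever a static parameter is given artificial dynamics, because the resulting bias is hard to quantify \citep{Kantas}. The kernel used in the PSMCO comes from \citet{CM18}. Time-uniform bounds for it were obtained by \citet{CM17}, assuming that the exact Bayes recursion forgets its initial law uniformly over that law. This cannot hold for \eqref{eq:problem}, where the recursion leaves every point mass fixed.

Other authors let the perturbation vanish with time. \citet{GD} and \citet{Chen} prove that the resulting infinite-particle flows are consistent, but the dependence of their particle errors on time is not controlled. \citet{GH} obtain almost the parametric rate with finitely many points, using a different scheme based on shrinking grids. These results do not describe a time-homogeneous kernel.

In this paper, we address the three questions for independent data. The answers involve one number $\gs$, which compares the suboptimality of a parameter with the noise in its cost.
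\begin{itemize}
\item The bias due to jittering has a phase transition. It is small forever if $d\ge3$ and $d\gs>2$, and it becomes maximal if $d\le 2$ or $d\gs<2$. We compute the exponent $\nu$ such that about $\eps^{-\nu}$ mini-batches can be absorbed (Theorems~\ref{thm:phase} and~\ref{thm:horizon}).
\item The particle algorithm obeys upper and lower error bounds that are free of $T$. They match on an explicit range of parameters. The lower bound shows that a fixed kernel cannot avoid an exponent of order $1/d$ (Theorem~\ref{thm:main}).
\item With tempering and a multiscale kernel, the exponent can be brought arbitrarily close to $1$ in every dimension (Theorem~\ref{thm:multi}).
\end{itemize}

Our analysis treats the times at which an ancestral line is jittered as the contact points of a disordered polymer. We borrow two ideas from that field: the rare-stretch strategy of \citet{BG} and the fractional-moment method of \citet{Toninelli}. The threshold $d\gs=2$ is the analogue of the line predicted by \citet{Monthus}. Identifying $\nu$ requires a fractional-moment bound that is averaged at all scales (Lemma~\ref{lem:frac}). Passing to finite $N$ requires a particle error bound in terms of the mean number of jitters (Theorem~\ref{thm:particle}).

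Section~\ref{sec:setting} gives the setting and Section~\ref{sec:alg} recalls the algorithm. The results are stated in Section~\ref{sec:analysis} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conc} concludes, and the Appendix contains the proofs.

\subsection*{Notation}

We write $(\varphi,\pi)=\int\varphi\,\md\pi$ and $\kappa\pi=\int\kappa(\cdot|\theta)\pi(\md\theta)$. The total variation distance takes values in $[0,1]$. Time intervals consist of integers, and $|I|$ is the size of $I$. Positive constants $c,C$ may change from line to line. They may depend on the model and on auxiliary exponents, but not on $N$, $\eps$, time or the initial distribution. The symbols $O_P$ and $o_P$ have their usual meaning, and ``w.h.p.'' means with probability tending to one.

\section{Optimization as inference with noisy costs}\label{sec:setting}

Let $\pi_0$ be uniform on $\Theta$. Put $G_t=e^{-f_t}$, $S_I=\sum_{t\in I}f_t$ and $S_t=S_{(0,t]}$. The Gibbs measures
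\[
\pi_t(\md\theta)\propto G_t(\theta)\pi_{t-1}(\md\theta)\propto e^{-S_t(\theta)}\pi_0(\md\theta)
\]
have their modes at the minimizers of $S_t$. Since $T$ is unbounded, we measure the error in \eqref{eq:problem} per mini-batch,
\[
\Delta_T(\theta)=\frac1T\Big(S_T(\theta)-\min_\Theta S_T\Big).
\]

\begin{assmp}\label{as:cost}
The set $\Theta$ is compact and convex, with nonempty interior. The $f_t$ are i.i.d.\ integrable random functions of class $C^2$, whose first two derivatives are bounded by a constant. The set $\Theta^\star$ of global minimizers of $F=\bE f_1$ is finite and lies in the interior of $\Theta$. The Hessian of $F$ is positive definite on $\Theta^\star$.
\end{assmp}

Local minima, saddle points and flat regions are allowed. An i.i.d.\ data set that is shuffled and read without replacement, in batches of equal size, gives i.i.d.\ costs.

Fix $\theta^\star\in\Theta^\star$. Subtracting $f_t(\theta^\star)$ from $f_t$ changes neither the particles nor $\Delta_T$, so we assume that $f_t(\theta^\star)=0$. Let $D(\theta)$ be the distance from $\theta$ to $\Theta^\star$. Then $cD^2\le F\le CD^2$. The \emph{noise exponent} is
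\begin{equation}
\gs=\sup\big\{\gamma\ge0:\ \bE e^{-\gamma f_1(\theta)}\le1\ \text{ for all }\theta\in\Theta\big\}\in[0,\infty].
\end{equation}
It is the best constant in the strong central condition of \citet{vanErven}. Small values correspond to strong noise.

\begin{prop}\label{prop:gamma}
Under Assumption~\ref{as:cost}, $\gs>0$ if and only if $f_1$ vanishes a.s.\ on $\Theta^\star$. In that case, for $0<\gamma<\gs$,
\[
\bE e^{-\gamma f_1(\theta)}\le e^{-cD(\theta)^2},\qquad\theta\in\Theta .
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:gamma}.\end{proof}

\begin{rem}\label{rem:temper}
In particular, $\gs>0$ if the global minimizer is unique. Tempering the potentials to $G_t^\eta$ replaces $\gs$ by $\gs/\eta$. Summing the losses over a larger mini-batch leaves $\gs$ unchanged, whereas averaging $K$ losses multiplies it by $K$.
\end{rem}

\section{The algorithm}\label{sec:alg}

Algorithm~\ref{alg} is one sampler of the PSMCO, with each multinomial resampling step merged into the next jittering step. We allow a general initial law $\mu$ so that the sampler can be restarted at an intermediate time. Unless stated otherwise, $\mu=\pi_0$.

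\begin{algorithm}[h]
\caption{One sampler of the PSMCO}\label{alg}
\begin{algorithmic}[1]
\State Set $\pi_0^N=\mu$ and $\hat Z_0=1$.
\For{$t\ge1$}
\State Resample and jitter: draw $\theta_t^{(1)},\dots,\theta_t^{(N)}$ independently from $\kappa\pi_{t-1}^N$.
\State Weight: set $\pi_t^N\propto\sum_{i}G_t(\theta_t^{(i)})\,\delta_{\theta_t^{(i)}}$.
\State Set $\hat Z_t=\hat Z_{t-1}(1-\eps)^{-1}N^{-1}\sum_iG_t(\theta_t^{(i)})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Jittering kernel}

The kernel is $\kappa(\cdot|\theta')=(1-\eps)\delta_{\theta'}+\eps\,\tau(\cdot|\theta')$, with $0<\eps\le1/2$. A \emph{jitter} is a draw from $\tau$. The standard tuning is $\eps=N^{-1/2}$.

\begin{assmp}\label{as:kernel}
There is a constant $c_\tau$ such that $c_\tau^{-1}\pi_0\le\tau(\cdot|\theta')\le c_\tau\pi_0$ for all $\theta'\in\Theta$.
\end{assmp}

This covers any fixed Gaussian or Student kernel truncated to $\Theta$.

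Let $(X_u)$ be a Markov chain with kernel $\kappa$ and $X_0\sim\mu$, and let $J$ count its jitters up to time $t$. For an event or a functional $\Phi$ of the path, define the weight
\[
Z_t^\mu(\Phi)=(1-\eps)^{-t}\,\mathsf E\Big[\Phi\prod_{u=1}^tG_u(X_u)\Big],\qquad Z^\mu_t=Z_t^\mu(1),
\]
where $\mathsf E$ averages over the chain only. The \emph{jittered flow} and the mean number of jitters are
\[
\pi_t^{\eps,\mu}(A)=Z_t^\mu(X_t\in A)/Z_t^\mu,\qquad \cJ_t^\mu=Z_t^\mu(J)/Z_t^\mu .
\]
We drop $\mu$ when $\mu=\pi_0$. For $\tau=\pi_0$, this flow is the fixed-share update of \citet{HW} and the filter of a product partition model \citep{BH}. Without noise it is the mutation--selection model of \citet{Kingman}, whose condensation criterion already singles out $d\ge3$.

\subsection{Estimating a global minimum}

The PSMCO runs $M$ samplers on independent shuffles of the data and keeps the one with the largest $\hat Z_T$. We state our results for a draw $\theta_T^N$ from $\pi_T^N$, that is, for one particle after the final resampling. For fixed $M$, a union bound transfers each w.h.p.\ statement to the selected sampler. The kernel density estimator of \citet{ACM} is treated in Remark~\ref{rem:kde}.

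\section{Analysis}\label{sec:analysis}

We first compare the particles with the jittered flow. Put
\[
z(I)=(e^{-S_I},\pi_0),\qquad H_t=\max_{I\subset(0,t]}\|e^{-S_I}\|_\infty/z(I),
\]
where the maximum is over intervals.

\begin{thm}\label{thm:particle}
Let Assumption~\ref{as:kernel} hold. Fix any bounded costs and any $\mu$, and put $x_t=c_\tau^3H_t\cJ_t^\mu/(N\eps)$. If $\|\varphi\|_\infty\le1$, then
\[
\bE\big|(\varphi,\pi_t^N)-(\varphi,\pi_t^{\eps,\mu})\big|^2\le128\,x_t,\qquad \bP(\hat Z_t<Z_t^\mu/2)\le16\,x_t .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:particle}.\end{proof}

For uniformly Lipschitz costs in any order, $H_t\le Ct^d$ and $\cJ_t^\mu\le t$. The particle error therefore grows at most polynomially in time.

From now on Assumption~\ref{as:cost} is in force, and so is Assumption~\ref{as:kernel}, except in Theorem~\ref{thm:multi}. Define
\begin{equation}\label{eq:nu}
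\beta=\begin{cases}\min\{\gs,2/3\},&d=1,\\ \min\{\gs,1\},&d\ge2,\end{cases}
\qquad
\nu=\begin{cases}\dfrac{4\beta}{2-d\beta},&d\beta<2,\\[2mm] \infty,&d\beta\ge2.\end{cases}
\end{equation}

\begin{thm}[Phase transition]\label{thm:phase}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $d\ge3$ and $d\gs>2$. Then, for $2/d<\gamma<\beta$,
\[
\sup_{t\ge1}\ \bE\|\pi_t^\eps-\pi_t\|_\TV^\gamma\le C\eps^\gamma .
\]
If $\tau$ has a continuous density, every mode $\theta_t^\eps$ of $\pi_t^\eps$ satisfies $S_t(\theta_t^\eps)-\min S_t=O_P(\eps)$ as $\eps\to0$, uniformly in $t$.
\item[(ii)] Suppose that $d\le2$ or $d\gs<2$. Then, for every $\eps$, $\|\pi_t^\eps-\pi_t\|_\TV\to1$ in probability as $t\to\infty$.
\end{enumerate}
\end{thm}

\begin{corollary}\label{cor:gibbs}
If $d\ge3$ and $d\gs>2$, then
\[
(\varphi,\pi_T^N)-(\varphi,\pi_T)=O_P\big(\eps+T^{d/4}N^{-1/2}\big),
\]
uniformly in $T$, $N$, $\eps$ and $\|\varphi\|_\infty\le1$.
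\end{corollary}

The next result determines how much data can be absorbed before the bias takes over.

\begin{thm}[Horizon]\label{thm:horizon}
Let $0<b<\infty$ and $\eps\to0$. If $b<\nu$, then $\|\pi_t^\eps-\pi_t\|_\TV\to0$ in probability, uniformly over $t\le\eps^{-b}$. If $b>\nu$, then $\|\pi_t^\eps-\pi_t\|_\TV\to1$ in probability, uniformly over $t\ge\eps^{-b}$.
\end{thm}
\begin{proof}See Appendix~\ref{app:phase}, which also proves Theorem~\ref{thm:phase} and Corollary~\ref{cor:gibbs}.\end{proof}

Beyond this horizon the sampler no longer approximates $\pi_T$, but it can still optimize. Our main result gives its accuracy.

\begin{thm}[Time-uniform accuracy]\label{thm:main}
Let $\eps=N^{-a}$ with $0<a<1$, and put
\[
\rho=\min\Big\{a\nu,\ \frac{2(1-a)}d\Big\},\qquad \bar\rho=\frac2d\big(1-a+(1+a)\gs\big).
\]
For each $\delta>0$, the following hold w.h.p.\ as $N\to\infty$, uniformly over the stated values of $T$.
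\begin{enumerate}
\item[(i)] If $T\ge N^\rho$, then $\Delta_T(\theta_T^N)\le N^{-\rho+\delta}$.
\item[(ii)] If $a\nu<2(1-a)/d$ and $T\ge N^{\rho+\delta}$, then $\Delta_T(\theta_T^N)\ge N^{-\rho-\delta}$.
\item[(iii)] If $0<\gs<\infty$ and $T\ge N^{3+4\gs}$, then $\min_i\Delta_T(\theta_T^{(i)})\ge N^{-\bar\rho-\delta}$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Setting $a=1/2$ gives the following.

\begin{corollary}\label{cor:standard}
Let $\eps=N^{-1/2}$, $\gs<\infty$ and $T\ge N^{3+4\gs}$. If $d\gs<2/3$, then
\[
-\frac{\log\Delta_T(\theta_T^N)}{\log N}\longrightarrow\frac{2\gs}{2-d\gs}\quad\text{in probability.}
\]
Otherwise this ratio lies between $1/d-o_P(1)$ and $(1+3\gs)/d+o_P(1)$.
\end{corollary}

\begin{rem}\label{rem:kde}
Suppose that the output is the particle that maximizes a Gaussian kernel density estimate, with bandwidth $h\to0$ and $h^2\ge N^{-\rho+\delta}$. The proof of (i) shows that all but a fraction $o_P(1)$ of the particles lie within $h$ of the finite set $\Theta^\star$. Hence w.h.p.\ the estimate is at least $ch^{-d}$ at some particle, and it is smaller wherever $D>Ch$. By \eqref{eq:near} below, the output has error $O_P(h^2)$, uniformly in $T\ge N^\rho$. The lower bound (iii) applies to any rule that outputs a particle.
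\end{rem}

By (iii), the factor $1/d$ is a property of the algorithm and not of its analysis. We can remove it by changing $\tau$. Let $\tau_N(\cdot|\theta')$ be the equal mixture of the uniform laws on
\[
\Theta\cap B(\theta',2^{-j}\operatorname{diam}\Theta),\qquad 0\le j\le\log_2N .
\]
Mixtures over dyadic scales are a known device in noise-free random search \citep{Dietz,Golovin}. The sampler remains time-homogeneous and still makes $N$ evaluations per step.

\begin{thm}[Dimension-free exponent]\label{thm:multi}
Let Assumption~\ref{as:cost} hold with $\gs>1$. Take $\tau=\tau_N$ and $\eps=N^{-a}$, with $0<a<1$. For each $\delta>0$, w.h.p.\ as $N\to\infty$ and uniformly over $T\ge N^a$,
\[
\Delta_T(\theta_T^N)\le N^{-a+\delta}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:multi}.\end{proof}

By Remark~\ref{rem:temper}, the condition $\gs>1$ can be met by tempering whenever $\gs>0$.

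\subsection{Discussion}

The following heuristic explains \eqref{eq:nu}. Among $L$ mini-batches there is typically a short run that favours a wrong parameter by a factor $L^{1/\gs}$. To profit from it, an ancestral line must jitter twice and then find the minimum again, which costs a factor $\eps^2L^{-d/2}$. The two factors balance at $L=\eps^{-4\gs/(2-d\gs)}$, and they never balance if $d\gs>2$. For $d\le2$ no such run is needed, because $\sum_\ell\ell^{-d/2}$ diverges.

Two cases are not settled here. One is the critical case $d\gs=2$, $d\ge3$, of Theorem~\ref{thm:phase}. The other is the exact exponent in $[\rho,\bar\rho]$ when $a\nu\ge2(1-a)/d$. Note also that Theorems~\ref{thm:main} and~\ref{thm:multi} concern exponents. The value of $N$ at which they become visible depends on $d$, on the landscape and, in Theorem~\ref{thm:main}, on $c_\tau$.

\section{Examples}\label{sec:examples}

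We evaluate the results analytically in three cases. Below, $U,U_1,\dots,U_d$ are independent random signs, and errors refer to the tuning $\eps=N^{-1/2}$.

\subsection{Several global minima}

On $[-2,2]^d$, take the cost $(\theta_1^2-1)^2+\sum_{i\ge2}\theta_i^2+U\theta_1$. It takes different values at the two global minimizers of $F$, so $\gs=0$. By Corollary~\ref{cor:standard}, the error is $N^{-o(1)}$. Thus no polynomial rate holds uniformly in $T$, although one holds for each fixed $T$.

\subsection{A noisy suboptimal well}

Let $F$ have a unique global minimizer and a local minimizer $\theta^\circ$ with $F(\theta^\circ)=g<2/(9d)$. Take $f_1=F+U\chi$, where $\chi$ is smooth, vanishes near $\theta^\star$ and equals $1$ at $\theta^\circ$. Since $e^{-\gamma g}\cosh\gamma>1$ at $\gamma=3g$, we have $0<\gs\le3g$. The error exponent is then at most $6g/(2-3dg)$. A well that does not contain the solution limits the rate, even though evaluations near the solution are exact.

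\subsection{Likelihoods and least squares}

For the negative log-likelihood of a well-specified model, $\bE e^{-f_1(\theta)}=1$ for all $\theta$, so $\gs=1$. The horizon is $\eps^{-2+o(1)}$ for $d=1$. It is finite but superpolynomial for $d=2$. For $d\ge3$ and small $\eps$, it is infinite.

For $f_1(\theta)=\|\theta\|^2/2-\sigma\sum_iU_i\theta_i$ on $[-1,1]^d$, we have $\gs=\sigma^{-2}$. When $d\ge3$, the transition occurs at $\sigma^2=d/2$. When $\sigma^2>3d/2$, the error is $N^{-2/(2\sigma^2-d)+o(1)}$.

\section{Conclusions}\label{sec:conc}

We have located the transition between harmless and harmful jittering and computed the exponent of the horizon. We have also bounded the error of the PSMCO from both sides, uniformly in the size of the data set. The results suggest two design rules: temper the potentials, or average them over mini-batches, and jitter at all scales. Besides the two cases left open above, it would be of interest to extend the analysis to dependent data and to nested particle filters.

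\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

Let $\psi_\theta(s)=\log\bE e^{-sf_1(\theta)}$. If $f_1(\theta)$ is not a.s.\ zero for some $\theta\in\Theta^\star$, then it is centred and nondegenerate. Jensen's inequality gives $\psi_\theta(s)>0$ for all $s>0$, so $\gs=0$.

Otherwise $|f_1|\le CD$, and Hoeffding's lemma gives
\[
\psi_\theta(s)\le-sF(\theta)+Cs^2D(\theta)^2\le-csD(\theta)^2
\]
for small $s$. Hence $\gs>0$. Given $0<\gamma<\gs$, choose such an $s<\gamma$ and some $\gamma'\in(\gamma,\gs)$. The claim follows from $\psi_\theta(\gamma')\le0$ and the convexity of $\psi_\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:particle}}\label{app:particle}

Write $Z=Z_t^\mu$ and $\bar\varphi=\varphi-(\varphi,\pi_t^{\eps,\mu})$. Define $h_t=1$ and
\[
h_{u-1}(\theta)=(1-\eps)^{-1}\big(G_uh_u,\kappa(\cdot|\theta)\big).
\]
Define $\bar h_u$ by the same recursion from $\bar h_t=\bar\varphi$, so that $|\bar h_u|\le2h_u$. By construction,
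\[
W_u=\hat Z_u(h_u,\pi_u^N),\qquad V_u=\hat Z_u(\bar h_u,\pi_u^N)
\]
are martingales, with $W_0=Z$ and $V_0=0$ \citep[cf.][]{DelMoral}. The same fact at horizon $u$ gives $\bE\hat Z_u=Z_u^\mu$. The particles at step $u$ are conditionally i.i.d. Hence the conditional variance of $W_u$ is at most
\[
2N^{-1}\hat Z_{u-1}\|G_uh_u\|_\infty W_{u-1},
\]
and that of $V_u$ is at most four times this quantity.

Split the paths at their first jitter after time $u$. This gives $G_uh_u=\sum_{v=u}^te^{-S_{[u,v]}}c_v$, where $c_t=1$ and, for $v<t$,
\[
c_v(\theta)=\frac{\eps}{1-\eps}\big(G_{v+1}h_{v+1},\tau(\cdot|\theta)\big).
\]
Since $\sup c_v\le c_\tau^2\inf c_v$, we get $\|G_uh_u\|_\infty\le c_\tau^2H_t(G_uh_u,\pi_0)$. The paths that jitter at step $u$ have weight at least $Z_{u-1}^\mu\,\eps\, c_\tau^{-1}(G_uh_u,\pi_0)$, and these weights sum to $Z\cJ_t^\mu$. Therefore
\[
N^{-1}\sum_{u=1}^tZ_{u-1}^\mu\|G_uh_u\|_\infty\le Zx_t .
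\]

Let $\zeta=t\wedge\min\{u:W_u>2Z\}$. Summing the conditional variances up to $\zeta$ yields
\[
\bE(W_\zeta-Z)^2\le4Z^2x_t,\qquad \bE V_\zeta^2\le16Z^2x_t .
\]
The event $|W_\zeta-Z|\le Z/2$ thus has probability at least $1-16x_t$. On this event $\zeta=t$, $\hat Z_t\ge Z/2$ and $|(\bar\varphi,\pi_t^N)|\le2|V_\zeta|/Z$. Off it, we use $|\bar\varphi|\le2$. \qed

\subsection{Estimates for the weights}

\begin{lem}\label{lem:land}
Let $\bar\theta$ denote a point of $\Theta^\star$ nearest to $\theta$.
\begin{enumerate}
\item[(a)] Surely, $z(I)\ge c|I|^{-d/2}$.
\item[(b)] There are $\xi_t=O_P(1)$ such that $\max_{\Theta^\star}|S_t|\le\xi_t\sqrt t$ and, w.h.p.\ as $t\to\infty$, for all $\theta$,
\[
ctD(\theta)^2-\xi_t\sqrt t\,D(\theta)\le S_t(\theta)-S_t(\bar\theta)\le CtD(\theta)^2+\xi_t\sqrt t\,D(\theta).
\]
\item[(c)] Surely, $H_t\le Ct^d$. Moreover, $H_t\le Ct^{d/2}$ w.h.p.\ as $t\to\infty$.
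\end{enumerate}
\end{lem}
\begin{proof}
(a) Average $S_I$ over the ball $B(\theta^\star,c|I|^{-1/2})\subset\Theta$. The linear Taylor term cancels by symmetry, so the average is at most $C$. Now apply Jensen's inequality.

(b) The variables $\xi_t=t^{-1/2}\max_{\Theta^\star}(|S_t|+\|\nabla S_t\|)$ are bounded in $L^2$. Fix small interior balls around the points of $\Theta^\star$. On these balls, $\nabla^2S_t\ge ct$ w.h.p., by the uniform law of large numbers. Outside them, $S_t\ge ct$ with probability at least $1-Ce^{-ct}$, by Hoeffding's inequality on a finite net. Taylor's formula gives the claim.

(c) By convexity, $\pi_0(B(\theta,r))\ge cr^d$ for $\theta\in\Theta$ and $r\le1$. Within distance $1/|I|$ of a minimizer of $S_I$, we have $S_I\le\min S_I+C$. Hence $\|e^{-S_I}\|_\infty/z(I)\le C|I|^d$. This proves the first claim, and it handles the intervals with $|I|\le\sqrt t$ in the second.

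With probability at least $1-Ct^2e^{-c\sqrt t}$, for every longer interval $I$ the sum $S_I$ is positive outside the balls in (b). Its minimizer is then interior and the gradient vanishes there. So the radius $1/|I|$ can be replaced by $|I|^{-1/2}$.
\end{proof}

We record some consequences. The family $t^{-d/2}H_t$, $t\ge1$, is tight. If $t\to\infty$ and $tr^2\to\infty$, then w.h.p.
\begin{align}
&S_t(\theta)-S_t(\bar\theta)\ge ctr^2\ \text{ and }\ \Delta_t(\theta)\ge cr^2&&\text{whenever }D(\theta)>r,\label{eq:far}\\
&\Delta_t(\theta)\le Cr^2&&\text{whenever }D(\theta)\le r,\text{ provided }\gs>0.\label{eq:near}
\end{align}
By \eqref{eq:far}, $\pi_t(D>r)\le Ct^de^{-ctr^2}$ w.h.p. Finally, $\log\|e^{-S_t}\|_\infty$ is $O_P(\sqrt t)$, and it is $O_P(1)$ if $\gs>0$.

\begin{lem}\label{lem:frac}
Let $0<\gamma<\beta$. Put $w(t)=1$ if $\gamma d>2$, and $w(t)=t^{(2-\gamma d)/4}\log(et)$ otherwise. There are random variables $R_{t,k}$ such that, for all $k\ge0$ and all $\mu$,
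\[
Z_t(J=k)\le t^{-d/2}R_{t,k},\qquad Z_t^\mu(J=k)\le H_tt^{-d/2}R_{t,k},\qquad \bE R_{t,k}^\gamma\le C\big(C\eps^\gamma w(t)\big)^k .
\]
\end{lem}
\begin{proof}
Let $Y_{t,k}$ be the sum of $\prod_{j=0}^kz(I_j)$ over the partitions of $(0,t]$ into $k+1$ nonempty intervals, and put $Y_{t,-1}=0$. The $k$ jitters of a path cut $(0,t]$ into $k+1$ intervals, or into $k$ if one occurs at step $1$. Also $(e^{-S_I},\mu)\le H_tz(I)$ and $H_t\ge1$. The first two bounds therefore hold with
\[
R_{t,k}=t^{d/2}(2c_\tau\eps)^k(Y_{t,k}+Y_{t,k-1}).
\]
It remains to show that $\bE Y_{t,k}^\gamma\le C^{k+1}t^{-\gamma d/2}w(t)^k$.

\emph{Step 1: one mini-batch.} Put $\varrho(\theta,\theta')=\min\{\|\theta-\theta'\|,D(\theta)+D(\theta')\}$. Since $f_1$ vanishes on $\Theta^\star$,
\[
|f_1(\theta')-f_1(\theta)|\le C\varrho,\qquad F(\theta')-F(\theta)\le C(D(\theta)\varrho+\varrho^2).
\]
Given a probability measure $q$, let $v^2=(\varrho(\theta,\cdot)^2,q)$ and $U=(f_1,q)-f_1(\theta)$. Then $|U|\le Cv$ and $\bE U\le C(D(\theta)v+v^2)$. Apply H\"older's inequality to $e^{-\gamma f_1(\theta)}e^{(1-\gamma)U}$, with an exponent $p>1$ such that $p\gamma<\gs$. Bound the first factor by Proposition~\ref{prop:gamma} and the second by Hoeffding's lemma. After absorbing the cross term $D(\theta)v$, we obtain
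\begin{equation}\label{eq:onestep}
\bE\exp\{-f_1(\theta)+(1-\gamma)(f_1,q)\}\le\exp\{-c_1D(\theta)^2+C_1v^2\}.
\end{equation}

\emph{Step 2: averaging over nearby paths.} A configuration $x$ consists of times $0=s_0<\dots<s_{k+1}=t$ and points $\theta_0,\dots,\theta_k$. Put $x_i=\theta_j$ for $s_j<i\le s_{j+1}$, and let $\ell_j=s_{j+1}-s_j$ and $m_j=\ell_{j-1}\wedge\ell_j$. Then
\[
Y_{t,k}=\int e^{-\sum_if_i(x_i)}\,\mathsf m(\md x),
\]
where $\mathsf m$ is counting measure times $\pi_0^{\otimes(k+1)}$.

Fix $0<\eta\le1/2$ with $6\eta C_1\le c_1/2$. Let $\cN(x)$ be the set of configurations $x'$ such that
\[
s_j\le s_j'\le s_j+\eta m_j\quad(1\le j\le k),\qquad \|\theta_j'-\theta_j\|\le\ell_j^{-1/2}\quad(0\le j\le k).
\]
Such times are automatically increasing, so $\mathsf m(\cN(x))\ge c^{k+1}\prod_{j=1}^km_j\prod_{j=0}^k\ell_j^{-d/2}$. On $(s_j,s_{j+1}]$ we have $x_i'=\theta_j'$, except for at most $\eta m_j$ indices at which $x_i'=\theta_{j-1}'$. Hence
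\begin{equation}\label{eq:close}
\sum_i\varrho(x_i,x_i')^2\le3(k+1)+6\eta\sum_j\ell_jD(\theta_j)^2 .
\end{equation}
Let $q_i^x$ be the law of $x_i'$ when $x'$ is drawn from $\mathsf m$ conditioned on $\cN(x)$. By Jensen's inequality, $Y_{t,k}\ge\mathsf m(\cN(x))\exp\{-\sum_i(f_i,q_i^x)\}$ for every $x$. Since $\gamma<1$, writing $Y^\gamma=Y\cdot Y^{\gamma-1}$ gives
\[
Y_{t,k}^\gamma\le\int\mathsf m(\cN(x))^{\gamma-1}\prod_{i=1}^t\exp\{-f_i(x_i)+(1-\gamma)(f_i,q_i^x)\}\,\mathsf m(\md x).
\]
The factors are independent. We use \eqref{eq:onestep}, \eqref{eq:close} and the bound $(e^{-c\ell D^2},\pi_0)\le C\ell^{-d/2}$ to get
\begin{equation}\label{eq:sum}
\bE Y_{t,k}^\gamma\le C^{k+1}\sum_{\ell_0+\dots+\ell_k=t}\ \prod_{j=1}^km_j^{\gamma-1}\prod_{j=0}^k\ell_j^{-\gamma d/2}.
\end{equation}

\emph{Step 3: summation.} Fix the index $j_*$ of a longest interval, at the price of a factor $k+1$. Its length is determined by the others and is at least $t/(k+1)$, so $\ell_{j_*}^{-\gamma d/2}\le C^{k+1}t^{-\gamma d/2}$. If $\gamma d>2$, we drop the factors $m_j^{\gamma-1}$ and sum freely over the other lengths.

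Otherwise, put $\alpha=1-\gamma d/2\ge0$. The definition of $\beta$ ensures that $\gamma(4-d)\le2$, that is, $\alpha/2+\gamma-1\le0$. Hence
\[
(\ell_{j-1}\ell_j)^{\alpha/2}m_j^{\gamma-1}\le t^{\alpha/2}m_j^{\alpha/2+\gamma-1}\le t^{\alpha/2}.
\]
Also $\prod_{j\ne j_*}\ell_j^\alpha\le\prod_{j=1}^k(\ell_{j-1}\ell_j)^{\alpha/2}$, because $\ell_0\ell_k\le\ell_{j_*}^2$. The remaining factors in \eqref{eq:sum} are thus at most $t^{\alpha k/2}\prod_{j\ne j_*}\ell_j^{-1}$. Their sum is at most $w(t)^k$.
\end{proof}

If $0<b<\nu$, we can choose $\gamma<\beta$ with $b(2-\gamma d)/4<\gamma$. Then there is $\omega>0$ such that, for small $\eps$,
\begin{equation}\label{eq:geom}
\bE R_{t,k}^\gamma\le C\eps^{\omega k},\qquad t\le\eps^{-b},\ k\ge0 .
\end{equation}
Sums of the $R_{t,k}$ are controlled through the inequality $(\sum y_k)^\gamma\le\sum y_k^\gamma$.

\begin{lem}\label{lem:stretch}
Let $\gs<\gamma<\infty$. For all large $x$ there is $\ell\le Cx$ such that an interval $I$ of length $\ell$ satisfies $z(I)\ge c\ell^{-d}e^x$ with probability at least $e^{-\gamma x}$. We call such an interval \emph{favourable}.
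\end{lem}
\begin{proof}
Choose $\theta$ with $\psi_\theta(\gamma)>0$. By continuity we may take $\theta\notin\Theta^\star$, so that $\psi_\theta'(0)<0$. Then $\psi_\theta$ has a root $\gamma_0\in(0,\gamma)$, with $v=\psi_\theta'(\gamma_0)>0$. Tilt each $f_i$ by the density $e^{-\gamma_0f_i(\theta)}$, under which $-f_i(\theta)$ has mean $v$. For $\eta>0$, put $\ell=\lceil(1+\eta)x/v\rceil$. The event $x\le-S_\ell(\theta)\le(1+2\eta)x$ has tilted probability tending to one. Its original probability is thus at least $\frac12e^{-\gamma_0(1+2\eta)x}$, which exceeds $e^{-\gamma x}$ if $\eta$ is small and $x$ is large. On this event, integrate $e^{-S_\ell}$ over $B(\theta,1/\ell)$.
\end{proof}

\begin{lem}\label{lem:growth}
Suppose that $d\le2$ or $d\gs<2$. For each $\eps$ there is $\Lambda<\infty$ such that, whenever $n=\lfloor L/(2\Lambda)\rfloor\ge1$,
\[
\bP\Big(\inf_\mu Z_L^\mu\ge c\,\eps L^{-d/2}e^n\Big)\ge1-2/n .
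\]
If $b>\nu$, one can take $\Lambda\le\eps^{-b}$ for all small $\eps$.
\end{lem}
\begin{proof}
Given a partition of $(0,L]$ into intervals $I_j$, consider the paths that jitter exactly at the start of each interval. Their weight is at least $\prod_jc_\tau^{-1}\eps\,z(I_j)$, whatever $\mu$ is.

Suppose that $d\le2$. Choose $\Lambda$ with $\sum_{\ell\le\Lambda}c\eps\ell^{-d/2}\ge e$. Sum over the partitions into $n$ intervals of length at most $\Lambda$, followed by one last interval. By Lemma~\ref{lem:land}(a), the claimed bound holds surely. For $d=1$ we can take $\Lambda\le C\eps^{-2}$, which proves the last claim when $d=1$ and $\gs\ge2/3$.

In all remaining cases $d\gs<2$ and $\beta=\gs$. Take $\gamma\in(\gs,2/d)$, take $x$ and $\ell$ as in Lemma~\ref{lem:stretch}, and put $\Lambda=\ell\lceil e^{\gamma x}\rceil$. Cut $(0,L]$ into cells of length $\ell$, ignoring the remainder. The number of favourable cells is binomial with mean at least $2n$. By Chebyshev's inequality it is at least $n$ with probability at least $1-2/n$.

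Use the partition formed by $n$ favourable cells and the $n+1$ gaps around them. Count an empty gap as having length one. The gap lengths then sum to at most $L+1$, so their product is at most $(4\Lambda)^{n+1}$. By Lemma~\ref{lem:land}(a), the weight is at least
\[
c\eps(4\Lambda)^{-d/2}\big[c\eps^2\ell^{-d}e^x(4\Lambda)^{-d/2}\big]^n\ge c\eps L^{-d/2}\big[c\eps^2x^{-3d/2}e^{(1-\gamma d/2)x}\big]^n .
\]
For $\eta>0$, take $x=x_0+(2+\eta)\log(1/\eps)/(1-\gamma d/2)$, with $x_0$ a large constant. The last bracket is then at least $e$, and $\Lambda=\eps^{-(4+2\eta)\gamma/(2-\gamma d)+o(1)}$. This is at most $\eps^{-b}$ if $\eta$ and $\gamma-\gs$ are small.
\end{proof}

Given that a path jitters at least once, its endpoint has density at most $c_\tau^2H_L$ with respect to $\pi_0$. To see this, condition on the time of the last jitter and on the preceding position. Therefore
\begin{equation}\label{eq:spread}
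\sup_\mu\pi_L^{\eps,\mu}(D\le r)\le E_L+CH_Lr^d,\qquad E_L=\|e^{-S_L}\|_\infty\big/\inf_\mu Z_L^\mu .
\end{equation}
Under the hypothesis of Lemma~\ref{lem:growth}, $E_L=o_P(1)$ as $L\to\infty$ with $\eps$ fixed.

The same is true for $L=\lfloor\eps^{-b}\rfloor$, with $b>\nu$ and $\eps\to0$. Indeed, take $\Lambda\le\eps^{-b'}$ with $\nu<b'<b$, and with $b'<b/2$ if $\gs=0$. Then $n$ dominates $\log(1/\eps)$, and it also dominates $\sqrt L$ if $\gs=0$.

\subsection{Proofs of Theorems~\ref{thm:phase} and~\ref{thm:horizon} and of Corollary~\ref{cor:gibbs}}\label{app:phase}

Given $J=0$, the endpoint has law $\pi_t$. Moreover, $Z_t\ge z((0,t])\ge ct^{-d/2}$. By Lemma~\ref{lem:frac},
\[
\|\pi_t^\eps-\pi_t\|_\TV\le\cJ_t\le C\sum_{k\ge1}kR_{t,k}.
\]
Together with \eqref{eq:geom}, this proves the first half of Theorem~\ref{thm:horizon}.

If $2/d<\gamma<\beta$, the same bound gives $\sup_t\bE\cJ_t^\gamma\le C\eps^\gamma$ for small $\eps$. This proves the first claim of Theorem~\ref{thm:phase}(i). With Theorem~\ref{thm:particle} and the tightness of $t^{-d/2}H_t$, it also proves Corollary~\ref{cor:gibbs}. Both statements are trivial when $\eps$ is bounded away from zero.

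For the mode, write the density of $Z_t\pi_t^\eps$ with respect to $\pi_0$ as $e^{-S_t}+p$. As in \eqref{eq:spread},
\[
0\le p\le c_\tau^2H_tZ_t(J\ge1)=O_P(\eps).
\]
At a mode, $e^{-S_t(\theta_t^\eps)}\ge e^{-\min S_t}-\|p\|_\infty$. Since $\min S_t\le0$, the right side is at least $e^{-\min S_t}(1-\|p\|_\infty)$, as required.

For the negative results, restart the flow at time $t-L$ and apply \eqref{eq:spread} to the last $L$ mini-batches. For Theorem~\ref{thm:phase}(ii), take $r=t^{-1/4}$, let $t\to\infty$ and then let $L\to\infty$. For the second half of Theorem~\ref{thm:horizon}, choose $\nu<b_1<b_2<b$ and take $L=\lfloor\eps^{-b_1}\rfloor$ and $r^2=\eps^{b_2}$. In both cases $\pi_t^\eps(D\le r)\to0$ in probability. On the other hand, $tr^2$ is at least a positive power of $t$, so $\pi_t(D\le r)\to1$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

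We first show that the jittered flow concentrates from any initial law.

\begin{lem}\label{lem:conc}
Let $0<b<\nu$ and $L=\lfloor\eps^{-b}\rfloor$. There is an integer $k$ such that, as $\eps\to0$,
\[
\sup_\mu\cJ_L^\mu\le k+o_P(1),\qquad \sup_\mu\pi_L^{\eps,\mu}\big(D^2>(\log L)^{3k}/L\big)=o_P(1).
\]
\end{lem}
\begin{proof}
A single jitter at step $1$ shows that $Z_L^\mu\ge c\eps L^{-d/2}$. Choose $k$ with $\omega k/\gamma>1+bd/2$. By Lemma~\ref{lem:frac} and \eqref{eq:geom}, uniformly in $\mu$,
\[
Z_L^\mu(J\,\mathbf 1_{J\ge k})=O_P(\eps^{\omega k/\gamma})=o_P(\eps L^{-d/2}).
\]
This proves the first claim, and it lets us discard the paths with $J\ge k$. The same estimates show that, for any given $t\le L$,
\begin{equation}\label{eq:window}
\sup_\mu Z_t^\mu=O_P(1),\qquad\sup_\mu Z_t^\mu(J\ge1)=o_P(1).
\end{equation}

Let $\lambda=\log L$. For $0\le j\le k$, put $L_j=\lfloor L\lambda^{-3j}\rfloor$, $t_j=L-L_j$ and $r_j^2=\lambda^2/L_j$. A path with $J<k$ has no jitter in $(t_j,t_{j+1}]$ for some $j<k$. We discard two more families of paths for each $j<k$.

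The first family has no jitter in $(t_j,t_{j+1}]$ and has $D(X_{t_{j+1}})>r_j$. Apply \eqref{eq:far} on this interval, recalling that $\gs>0$, and apply \eqref{eq:window} before and after it. The weight of the family is $O_P(e^{-c\lambda^2})=o_P(\eps L^{-d/2})$.

The second family has $D(X_{t_{j+1}})\le r_j$ and jitters after time $t_{j+1}$. Put $y=Z^\mu_{t_{j+1}}(D(X_{t_{j+1}})\le r_j)$. By \eqref{eq:window}, the family has weight $y\,o_P(1)$. Since $L_{j+1}r_j^2\to0$, Lemma~\ref{lem:land}(b) gives $S_{(t_{j+1},L]}\le o_P(1)$ on $\{D\le r_j\}$. Continuing without a jitter therefore shows that $Z_L^\mu\ge y(1-o_P(1))$. So this family is also negligible, uniformly in $\mu$.

Every remaining path satisfies $X_L=X_{t_{j+1}}$ and $D(X_L)\le r_j\le r_{k-1}$ for some $j<k$.
\end{proof}

In (i) and (ii) we condition on all the data and on $\mu=\pi_{T-L}^N$. We then apply Theorem~\ref{thm:particle} to the last $L$ mini-batches. Their law does not depend on $T$, and all our bounds are uniform in $\mu$.

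\paragraph{Proof of (i).} Since $\Delta_T\le C$, we may assume that $0<\delta<\rho$. Choose $b$ with $\rho-\delta/2<ab<\rho$, and put $L=\lfloor\eps^{-b}\rfloor\le T$. Then $b<\nu$. By Lemmas~\ref{lem:land}(c) and~\ref{lem:conc},
\[
x_L=O_P(N^{abd/2-1+a})=o_P(1).
\]
Theorem~\ref{thm:particle} and Lemma~\ref{lem:conc} now give $\pi_T^N(D^2>N^{-\rho+\delta/2})=o_P(1)$. We conclude by \eqref{eq:near}.

\paragraph{Proof of (ii).} Here $\rho=a\nu$. Take $b>\nu$ with $ab<\rho+\delta/2$, and put $L=\lfloor\eps^{-b}\rfloor$ and $r^2=N^{-\rho-\delta/2}$. By \eqref{eq:spread}, $\sup_\mu\pi_L^{\eps,\mu}(D\le r)=o_P(1)$. In view of Theorem~\ref{thm:particle} and \eqref{eq:far}, it suffices to show that $x_L=o_P(1)$ when $b$ is close to $\nu$. If $\nu=0$, this follows from $\cJ_L^\mu\le L$.

If $\nu>0$, take $0<b_0<\nu$ and cut $(0,L]$ into $O(\eps^{b_0-b})$ intervals of length at most $\eps^{-b_0}$. By the Markov property, $Z_L^\mu(2^J)$ is at most the product of the corresponding quantities for these intervals, each maximized over its initial law. By Lemmas~\ref{lem:land}(c) and~\ref{lem:frac} and by \eqref{eq:geom}, each factor is at most $CL^d$ times a variable with bounded $\gamma$-th moment. Its logarithm therefore has a positive part with mean at most $C\log L$.

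Jensen's inequality gives $2^{\cJ_L^\mu}\le Z_L^\mu(2^J)/Z_L^\mu$, and $Z_L^\mu\ge c\eps L^{-d/2}$. Hence $\sup_\mu\cJ_L^\mu=O_P(\eps^{b_0-b}\log L)$ and
\[
x_L=O_P\big(N^{a(b-b_0)+abd/2-1+a}\log N\big).
\]
Since $a\nu d/2<1-a$, this tends to zero when $b$ and $b_0$ are close to $\nu$.

\paragraph{Proof of (iii).} Take $\gamma>\gs$ and $\eta>0$, and put
\[
x=(1+a+\eta)\log N,\qquad L=\lfloor N^\eta e^{\gamma x}\rfloor,\qquad r^d=\frac{N^{-\eta}}{N\eps L},\qquad A=\{D\le r\}.
\]
If $\eta$ and $\gamma-\gs$ are small, then $r^2\ge N^{-\bar\rho-\delta/2}$, $L\le T$ and $Tr^2\to\infty$. The expected number of jitters that land in $A$ during $(T-L,T]$ is at most $CN\eps Lr^d\to0$. So w.h.p.\ there is none. By Lemma~\ref{lem:stretch}, w.h.p.\ this window contains a favourable cell, of length $\ell\le C\log N$.

Fix such data, and restart the sampler and the clock at the beginning of the first favourable cell. Then $Z_\ell^\mu\ge c\eps\ell^{-d}e^x\ge N^{1+\eta/2}$ and $x_\ell\le C\ell^{d+1}/(N\eps)\to0$. By Theorem~\ref{thm:particle}, $\hat Z_\ell\ge N^{1+\eta/2}/2$ w.h.p.

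Let $\Omega_u$ be the event that no jitter lands in $A$ during the first $u$ steps of the cell. Since $G_u\le e^{Cr}$ on $A$,
\[
\bE\big[\hat Z_u\pi_u^N(A)\mathbf 1_{\Omega_u}\big]\le e^{Cr}\,\bE\big[\hat Z_{u-1}\pi_{u-1}^N(A)\mathbf 1_{\Omega_{u-1}}\big].
\]
At $u=\ell$ the left side is thus at most $e^{Cr\ell}\le2$. Hence $\pi_\ell^N(A)=o_P(1/N)$. Every particle has weight at least $c/N$, so w.h.p.\ none lies in $A$ at the end of the cell. None enters $A$ afterwards, and \eqref{eq:far} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Fix $0<\delta<a/2$ and put $\lambda=\log N$. We now average over both the data and the particles, and $\cF_u$ is their joint filtration. Start the sampler from any $\mu$. Put $g_u=(1-\eps)^u\hat Z_u$ and $\Gamma_u=g_u\pi_u^N$. Let $\bar G$ be a constant with $\bar G^{-1}\le G_u\le\bar G$. Since $\gs>1$, Proposition~\ref{prop:gamma} gives $\bE G_u(\theta)\le e^{-cD(\theta)^2}$. In particular, $g_u$ is a supermartingale. Throughout, $\ell\le N^{a-2\delta}$, and we use the maximal inequality for nonnegative supermartingales.

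\paragraph{Step 1: one stage.} A \emph{stage} runs until $\zeta=\ell\wedge\min\{u:g_u<N^{-\delta}\}$. We claim that
\begin{align}
\mu(D>R)\to0\quad&\Longrightarrow\quad\max_{u\le\zeta}\pi_u^N(D>\lambda^2R)=o_P(1),\label{eq:stage1}\\
\pi_\zeta^N(D>R')\,\mathbf 1_{\zeta\ge(\lambda/R')^2}&=o_P(1)\quad\text{for any radii }R'.\label{eq:stage2}
\end{align}
Write $\Gamma_u=\Gamma_u^\circ+\Gamma_u'$, where $\Gamma_u^\circ$ comes from the particles whose ancestral line has not jittered. The process $\Gamma_u'(\Theta)+\eps(\ell-u)g_u$ is a supermartingale started at $\eps\ell\le N^{-2\delta}$. The process $e^{cR'^2u}\Gamma_u^\circ(D>R')$ is a supermartingale started at $\mu(D>R')$. Hence w.h.p., for all $u\le\ell$,
\begin{equation}\label{eq:decay}
\Gamma_u'(\Theta)\le N^{-3\delta/2},\qquad\Gamma_u^\circ(D>R')\le\lambda e^{-cR'^2u}.
\end{equation}
Since $g_u\ge N^{-\delta}/\bar G$ for $u\le\zeta$, this proves \eqref{eq:stage2}. With $R'=\lambda^2R$, it also proves \eqref{eq:stage1} for the times $u>u_0=1/(\lambda R^2)$.

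For the earlier times, note that $\max_u\Gamma_u^\circ(D>R)=o_P(1)$. So it suffices to show that $W_u=\Gamma_u^\circ(D\le R)$ stays above $1/2$ w.h.p. On $\{D\le R\}$ we have $|G_u-1|\le CR$ and $|\bE G_u-1|\le CR^2$. The increment of $W_u$ thus has conditional mean at least $-C(\eps+R^2)g_{u-1}$. Its conditional variance is at most $C(R^2+1/N)g_{u-1}^2$.

Stop the process if $g_u$ exceeds $\lambda^{1/4}$, which w.h.p.\ does not happen. Up to time $u_0\wedge\ell$, the total downward drift is at most $C\lambda^{1/4}(\eps\ell+1/\lambda)$ and the total variance is at most $C\lambda^{1/2}(1/\lambda+\ell/N)$. Both tend to zero and $W_0\to1$. Doob's inequality now gives \eqref{eq:stage1}.

\paragraph{Step 2: a lower bound on $g_u$.} Let $A=\{D\le r\}$, where $\ell r^2\le1$. Let $\zeta_0$ be the first time $u\ge0$ at which $\eps\,\tau_N\pi_u^N(A)<\bar G^2/N$. We claim that
\begin{equation}\label{eq:mass}
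\bP\Big(\min_{u\le\zeta_0\wedge\ell}g_u<N^{-2}\Big)\le C/N .
\end{equation}
If $U_0,\dots,U_N$ are i.i.d.\ in $[0,\bar G]$, exchangeability gives
\[
\bE U_0\cdot\bE\frac1{\bar G+\sum_{i=1}^NU_i}\le\bE\frac{U_0}{\sum_{i=0}^NU_i}\le\frac1N,
\]
with the convention $0/0=0$. Put $V_0=1/N$ and $V_u=\Gamma_u(A)+\bar Gg_{u-1}/N$. Apply this inequality to $U_i=(G_u\mathbf 1_A)(\theta_u^{(i)})$, given $G_u$ and $\cF_{u-1}$. Then average over $G_u$, using Jensen's inequality and the bound $\bE G_u^{-1}\le e^{Cr^2}$ on $A$. This gives
\[
\bE[V_u^{-1}\mid\cF_{u-1}]\le\frac{e^{Cr^2}}{g_{u-1}\,\kappa\pi_{u-1}^N(A)} .
\]
For $u\le\zeta_0$, the denominator is at least $(1-\eps)\Gamma_{u-1}(A)+\bar G^2g_{u-1}/N\ge(1-\eps)V_{u-1}$. Thus $e^{-C(r^2+\eps)u}/V_u$, stopped at $\zeta_0$, is a supermartingale started at $N$. Since $V_u\le Cg_u$, this proves \eqref{eq:mass}.

\paragraph{Step 3: one round.} Choose $\eta>0$ and an integer $m$ such that $2\eta d<1-a$ and $2m\eta=a-2\delta$. Fix an integer $k>2/\delta$. Let $r=N^{-j\eta}$ with $1\le j\le m$, and put $\ell=\lfloor r^{-2}\rfloor$ and $R=rN^{2\eta}$. We claim that
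\begin{equation}\label{eq:round}
\mu(D>R)\to0\quad\Longrightarrow\quad\pi_\ell^N(D>\lambda^{2k+2}r)=o_P(1).
\end{equation}
Run successive stages until time $\ell$, rescaling $g$ to $1$ at the start of each stage. By the strong Markov property, Step~1 applies to each of them. By \eqref{eq:stage1}, the set $\{D\le\lambda^{2k}R\}$ has mass $1-o_P(1)$ throughout the first $k$ stages. For each point of this set, one component of $\tau_N$ has radius at most $C\lambda^{2k}R$ and covers the ball of radius $r$ around the nearest minimizer. Hence, w.h.p., throughout these stages,
\[
\eps\,\tau_N\pi_u^N(A)\ge\frac{c\eps}{\lambda}\Big(\frac r{\lambda^{2k}R}\Big)^d\ge\frac{\bar G^2}N,
\]
so $\zeta_0$ has not occurred.

If all $k$ stages ended with a drop by the factor $N^{-\delta}$, the original process $g$ would fall below $N^{-2}$. By \eqref{eq:mass}, w.h.p.\ this does not happen, so time $\ell$ is reached within $k$ stages. One of them has length at least $\ell/k$. By \eqref{eq:stage2}, the set $\{D\le\lambda^2r\}$ has mass $1-o_P(1)$ at the end of that stage. Applying \eqref{eq:stage1} to the later stages proves \eqref{eq:round}.

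\paragraph{Step 4: iteration.} Apply \eqref{eq:round} for $j=1,\dots,m$ in turn. For $j=1$ its hypothesis holds for every $\mu$, since $R=N^\eta$ exceeds the diameter of $\Theta$. Each conclusion implies the next hypothesis, because $\lambda^{2k+2}\le N^\eta$ for large $N$. The rounds take at most $mN^{a-2\delta}\le T$ steps, so we can place them at the end of the run. We obtain $\pi_T^N(D^2>N^{-a+3\delta})=o_P(1)$. Since $\delta$ is arbitrary, \eqref{eq:near} completes the proof. \qed

\end{document}
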